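# Aggregating Inductive Expertise with the Best Possible Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** At least $n$ out of $m$ inductive inference machines identify an r.e. language exactly, in the limit, from text. We determine the greatest probability of success that a single coin-tossing aggregator can guarantee for all such teams. It is $1$ if $n/m>2/3$. If $3/5<n/m\le 2/3$, it is the least of the numbers $2/3,\ 5/8,\ 8/13,\dots,(3j-1)/(5j-2),\dots$ that is at least $n/m$. If $n/m\le 3/5$, it is $n/m$, so that copying a randomly chosen member is optimal. As a consequence we obtain the whole probability hierarchy for language identification in the limit, answering the question of what lies below the point $5/8$ found by Jain and Sharma.

## 1. INTRODUCTION

Suppose that seven scientists study one phenomenon and keep you informed of their changing theories. At least four of them will eventually settle on correct theories. You are not told which four, and correct theories need not be worded alike. You too wish to settle on a correct theory, and you may toss coins. One policy is to draw a scientist by lot and repeat whatever she says, which succeeds with probability at least $4/7$. Since the successful scientists form a majority, it seems that you ought to do better by comparing and combining the reports.

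We show that when theories are grammars for r.e. languages, no computable policy guarantees more than $4/7$. Had the proportion been nineteen out of thirty-one, you could have beaten the lottery, but only by raising $19/31$ to $8/13$.

The setting is the identification paradigm of Gold (1967). The aggregation problem is due to Osherson, Stob, and Weinstein (1986). Their Propositions 8.A and 8.C show that a deterministic aggregator for all "$n$ out of $m$" teams of language learners exists exactly when $n/m>2/3$. They also show that all ratios in $(1/2,2/3]$ permit deterministic aggregation over the same collections of texts. This leaves open how closely an aggregator can approach certain success when $n/m\le 2/3$.

For total recursive functions the corresponding question was settled by Pitt (1989) and Pitt and Smith (1988). As the required probability of success decreases, learning power increases exactly at $1/2,1/3,1/4,\dots$. For languages, Jain and Sharma (1996) proved that the first two such points are $2/3$ and $5/8$. The survey of Ambainis (2001) reports these results and lists the points below $5/8$ as an open problem; we know of no later determination of them. Jain and Sharma (1995) pursue a different question, the threshold for deterministic aggregation under other criteria of success.

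The present paper finds all the points. They are
$$\frac23,\ \frac58,\ \frac8{13},\ \frac{11}{18},\ \dots,\ \frac{3j-1}{5j-2},\ \dots,$$
together with every real number in $(0,3/5]$. We also find the optimal probability of aggregation for each individual pair $n,m$.

Sections 2 and 3 contain the definitions and state the main results. Section 4 constructs the aggregators. Section 5 analyzes a combinatorial game, and Section 6 uses it to prove that the aggregators are optimal.

## 2. PRELIMINARIES

We mostly follow the notation of Osherson, Stob, and Weinstein (1986). $N$ is the set of natural numbers, and $W_0,W_1,\dots$ is an acceptable indexing of the class RE of r.e. sets, or *languages*. $W_{g,x}$ is the finite part of $W_g$ enumerated in $x$ steps.

A *text* for $L$ is an infinite listing of exactly the members of $L$, possibly with blanks and repetitions. $\mathcal T_{\mathcal L}$ is the class of texts for members of $\mathcal L\subseteq\mathrm{RE}$. The initial segment of length $x$ of a text $t$ is $\bar t_x$. SEQ is the set of such segments, and $\mathrm{lh}(\sigma)$ is the length of $\sigma$.

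A *machine* is a partial recursive function from SEQ to $N$. It *identifies* a text $t$ for $L$ just in case it is defined on every $\bar t_x$ and its values converge to an index for $L$. This is the INT criterion, and we consider no other.

A *probabilistic machine* is a partial recursive functional $\psi(\sigma,\omega)$. Here $\omega\in\{0,1\}^N$ is a sequence of fair coin tosses, called a *run*. The probability that $\psi$ identifies $t$ is the probability of the set of runs $\omega$ for which $\lambda\sigma.\psi(\sigma,\omega)$ identifies $t$.

We may assume that $\psi$ is total and that $\psi(\sigma,\omega)$ depends only on the first $\mathrm{lh}(\sigma)$ tosses. To arrange this, output the value on the longest initial segment of $\sigma$ whose computation halts within $\mathrm{lh}(\sigma)$ steps, or $0$ if there is none. This transformation is effective and preserves successful runs. Note also that a probabilistic machine can choose uniformly among $m$ alternatives, by reading blocks of tosses until one codes a number below $m$.

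The following fact is standard.

**LEMMA 2.A.** *Let $R(y,t)$ have the $\Sigma_2$ form $\exists z\,\forall x\,Q(y,z,\bar t_x)$, with $Q$ recursive. From $Q$ one can compute a total machine that, on any $t$ for which some $y$ satisfies $R(y,t)$, converges to such a $y$.*

*Proof.* On input $\sigma$, find the least pair $\langle y,z\rangle\le\mathrm{lh}(\sigma)$ not refuted by an initial segment of $\sigma$, and output $y$. Output $0$ if there is no such pair. ∎

## 3. PROBABILISTIC AGGREGATION PARADIGMS

Throughout, $1\le n\le m$ are integers and $p,q\in(0,1]$.

**DEFINITION 3.A.**

(i) A team of $m$ machines *$[n,m]$-identifies* $t$ just in case at least $n$ of its members identify $t$, repetitions being counted.

(ii) $\mathrm{TEAM}[n,m]$ is the class of $\mathcal L\subseteq\mathrm{RE}$ such that some team $[n,m]$-identifies every $t\in\mathcal T_{\mathcal L}$.

(iii) $\mathrm{PROB}(p)$ is the class of $\mathcal L\subseteq\mathrm{RE}$ such that some probabilistic machine identifies each $t\in\mathcal T_{\mathcal L}$ with probability at least $p$.

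As in Osherson, Stob, and Weinstein (1986), the successful members of a team may depend on the text. Choosing a member at random shows that $\mathrm{TEAM}[n,m]\subseteq\mathrm{PROB}(n/m)$.

**DEFINITION 3.B.** A partial recursive functional $\Theta$ *$[n,m]$-aggregates with probability $q$* just in case the following holds for all $t\in\mathcal T_{\mathrm{RE}}$ and all $i_1,\dots,i_m$. If the team with indices $i_1,\dots,i_m$ $[n,m]$-identifies $t$, then $\lambda\sigma\omega.\Theta(i_1,\dots,i_m,\sigma,\omega)$ identifies $t$ with probability at least $q$.

Thus an aggregator may inspect both the text and the programs of its team.

**DEFINITION 3.C.** For $j\ge1$ let $c_j=(3j-1)/(5j-2)$. These numbers decrease from $2/3$ to the limit $3/5$. Put
$$p^*=\begin{cases}1&\text{if }p>2/3,\\ c_j&\text{if }c_{j+1}<p\le c_j,\\ p&\text{if }p\le3/5.\end{cases}$$

The next two propositions are our main results. Their proofs are completed in Section 6.

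**PROPOSITION 3.A.** *Some $\Theta$ $[n,m]$-aggregates with probability $q$ if and only if $q\le(n/m)^*$.*

**PROPOSITION 3.B.** *For all real $p,q\in(0,1]$:*

(i) $\mathrm{PROB}(p)\subseteq\mathrm{PROB}(q)$ *if and only if $q\le p^*$.*

(ii) *If $c_{j+1}<p\le c_j$, then* $\mathrm{PROB}(p)=\mathrm{TEAM}[3j-1,5j-2]$.

**COROLLARY 3.A.** *The classes $\mathrm{PROB}(p)$, for $0<p\le3/5$, are pairwise distinct.*

## 4. AGGREGATION ABOVE THREE FIFTHS

We begin with the positive result.

**PROPOSITION 4.A.** *Let a rational $p$ and a probabilistic machine $\psi$ be given.*

(i) *If $2/3<p<1$, one can compute a machine that identifies every text that $\psi$ identifies with probability greater than $p$.*

(ii) *If $c_{j+1}<p<c_j$, one can compute a team that $[3j-1,5j-2]$-identifies every such text.*

Part (i) and the case $j=1$ of part (ii) correspond to the simulations of Jain and Sharma (1996).

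The proof uses two lemmas about covering the r.e. sets that occur often in a given list. Problems of this kind go back to Martin's game in Solovay (1977); see also Shekhovtsov, Vereshchagin, and Zakharov (2023). They are closely related to the on-line chain partitions of Felsner (1997). Here we need an exact bound for multiple covering.

For both lemmas, fix positive integers $a,k,j$ with
$$\frac{j+1}{3j+2}<\frac ka\le\frac j{3j-1}.$$
Put $d=3k-a$. Then $d>0$, $\lfloor k/d\rfloor=j$, and $2k\le a<3k$.

**DEFINITION 4.A.** In each of a sequence of *rounds*, a $k$-element set $S\subseteq\{1,\dots,a\}$ is presented, and is answered by a $j$-element set $T\subseteq\{1,\dots,3j-1\}$. Each round starts a *record* $(C,D)$, initially $(S,T)$. If a later round $(S',T')$ has $S'\cap C\ne\emptyset$, the record *absorbs* that round and becomes $(C\cup S',D\cup T')$. A record is also said to absorb the round that started it.

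**LEMMA 4.A.** *There is an algorithm for answering such that, in every round $(S,T)$, each earlier record $(C,D)$ with $S\cap C=\emptyset$ has $T\cap D=\emptyset$.*

*Proof.* Call a record *live* if $|C|\le a-k$. Only live records constrain the answers, and a record that ceases to be live never revives. Call a round *current* if its set $S$ meets no set presented later. Since $3k>a$, at most two rounds are current at any time.

The last round absorbed by a record is current. A live record has absorbed only one current round, since $2k>a-k$. We say that it is *attached* to that round.

A record that absorbs a round contains the record of that round from then on. It follows that live records attached to different current rounds have disjoint first coordinates. Indeed, if both contain $i$, then both absorbed the latest round that presented $i$, and so both absorbed a common current round.

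Put $\beta(x)=2j-\lfloor(2k-x)/d\rfloor$. This function is nondecreasing, with $\beta(k)=j$ and $\beta(a-k)=2j-1$. We maintain two conditions.

(A) Every live record satisfies $|D|\le\beta(|C|)$.

(B) If $(C,D)$ and $(C',D')$ are live and $C\cap C'=\emptyset$, then $D\cap D'=\emptyset$ and
$$|D|+|D'|\le3j-\left\lfloor\frac{3k-|C|-|C'|}{d}\right\rfloor.$$

A new record always satisfies (A). Let $S$ be presented.

*Case 1. $S$ meets no current round.* Every record that absorbs the new round ceases to be live. Among the records disjoint from $S$, the oldest has absorbed the rounds that started the others, because any two $k$-element subsets of the complement of $S$ intersect. It therefore contains all those records. Its second coordinate has at most $2j-1$ elements by (A), and we choose $T$ outside it. If no record is disjoint from $S$, choose any $T$.

*Case 2. $S$ meets exactly one current round $(S_1,T_1)$.* Answer $T=T_1$. Records attached to this round keep their second coordinates. A record attached to another current round has $D\cap T=\emptyset$ by (B), and it either remains unchanged or ceases to be live.

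In both cases the answer is as required. Each old record that remains live has the same $D$ and no smaller $C$, so (A) and (B) persist among old records. For the new record and an old record disjoint from it, the inequality in (B) is just (A) for the old record.

*Case 3. $S$ meets two current rounds $(S_1,T_1)$ and $(S_2,T_2)$.* Every record absorbs the new round. So the answer is unconstrained, and afterward (B) is vacuous. It remains to preserve (A).

For $i=1,2$, let $r_i$ be the minimum of $\beta(|C\cup S|)-|D|$ over the live records attached to $(S_i,T_i)$. By (A), $r_i\ge0$. Let $(C,D)$ and $(C',D')$ attain the two minima. Since $C\cap C'=\emptyset$, we have $|C\cup S|+|C'\cup S|\ge|C|+|C'|+k$. Hence, by (B),
$$\beta(|C\cup S|)+\beta(|C'\cup S|)\ge4j-\left\lfloor\frac{3k-|C|-|C'|}{d}\right\rfloor\ge j+|D|+|D'|.$$
Thus $r_1+r_2\ge j$. The sets $T_1,T_2$ are disjoint by (B). Form $T$ from at most $r_2$ elements of $T_1$ and at most $r_1$ elements of $T_2$. The second coordinate of a record attached to $(S_i,T_i)$ then gains at most $r_i$ elements, so (A) persists. ∎

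**LEMMA 4.B.** *From $g_1,\dots,g_a$ one can compute a list of $3j-1$ indices such that, for every language $L$:*

(i) *if at least $k$ of the $g_i$ are indices for $L$, then so are at least $j$ entries of the list;*

(ii) *if more than $a-k$ of the $g_i$ are indices for $L$, then so are all its entries.*

*Proof.* We maintain finite sets $U_1,\dots,U_a$ and $V_1,\dots,V_{3j-1}$, initially empty. Examine the $k$-element sets $S\subseteq\{1,\dots,a\}$ cyclically, one at each stage. At stage $x$ put $Y=\bigcap_{i\in S}W_{g_i,x}$. The set $S$ *acts* if both of the following hold:

- $U_i\subseteq Y$ for all $i\in S$;
- the sets $W_{g_i,x}$, for $i\in S$, agree below the number of previous actions of $S$.

When $S$ acts, present it to the algorithm of Lemma 4.A and obtain $T$. Set $U_i=Y$ for $i\in S$, and $V_l=Y$ for $l\in T$.

The sets $U_i$ only grow, and $U_i\subseteq W_{g_i}$. The sets $V_l$ also only grow. To see this, suppose that $V_l$ last received a value $Y'$ in a round whose record is now $(C,D)$. By induction on subsequent rounds, $Y'\subseteq U_i$ for every $i\in C$. If now $l\in T$, then $T$ meets $D$, so $S$ meets $C$, and hence $Y'\subseteq Y$. Thus the unions $V_l^\infty$ of the successive values are uniformly r.e.

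Let $Z$ be the set of numbers that belong to $W_{g_i}$ for more than $a-k$ values of $i$. Our list consists of indices for the sets $V_l^\infty\cup Z$.

(i) Let $S$ consist of $k$ positions that hold indices for $L$. Then $Z\subseteq L$. Some set meeting $S$ acts infinitely often. Otherwise the sets $U_i$ for $i\in S$, and the number of actions of $S$, would become constant, and $S$ would eventually act again.

So let $S'$ meet $S$ and act infinitely often. Its sets $Y$ are contained in $L$. By the second condition for acting, each member of $L$ lies in almost all of them. Some answer $T$ is given to $S'$ infinitely often, and $V_l^\infty=L$ for each $l\in T$.

(ii) Here $Z=L$. Every $k$-element set includes a position that holds an index for $L$, so every $V_l^\infty$ is contained in $L$. ∎

*Proof of Proposition 4.A.* Let $\psi$ identify a text $t$ for $L$ with probability greater than $p$. Let $\pi(g)$ be the probability that $\psi$ converges to $g$ on $t$. Call $g$ *correct* if $W_g=L$, and *wrong* otherwise. The wrong indices have total $\pi$-weight less than $1-p$.

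For rational $c$, the relation $\pi(g)>c$ is $\Sigma_2$ in $t$. It holds just in case there are $\ell$ and a rational $c'>c$ such that, for all $x\ge\ell$,
$$\Pr\{\omega:\psi(\bar t_y,\omega)=g\text{ for all }\ell\le y\le x\}\ge c'.$$

A *sample* is a finite set of indices with positive rational weights. It is *sound* if the weight of each of its indices $g$ is less than $\pi(g)$. Soundness is $\Sigma_2$ in $t$. There is a sound sample of total weight $p$ that consists of correct indices.

The *majority language* of a sample consists of the numbers enumerated by indices carrying more than half of its weight. An index for it can be computed from the sample.

(i) By Lemma 2.A, converge to a sound sample of weight $p$, and conjecture its majority language. The wrong indices weigh less than $1-p<p/2$, so that language is $L$.

(ii) The team has two groups.

The first group has $3j-1$ members, which converge to the same sound sample of weight $p$. They rewrite it as a list of $a$ indices, each of weight $p/a$, choosing $a$ so that $k=a(2p-1)/p$ is also an integer. The bounds on $p$ give $(j+1)/(3j+2)<k/a<j/(3j-1)$. The members conjecture the respective indices supplied by Lemma 4.B. At least $k$ entries of the list are correct, so at least $j$ members of this group succeed.

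The second group has $2j-1$ members. They search, by Lemma 2.A, for sound samples $A$ and $B$ such that $A$ has weight $p$, $B$ has weight greater than $1-3p/2$, and $W_g\ne W_{g'}$ for all $g$ in $A$ and $g'$ in $B$. These conditions are $\Sigma_2$ in $t$. The members conjecture the majority language of $A$.

Suppose that such a pair exists. In any such pair, $A$ includes a correct index, because $p>1-p$. Hence $B$ consists of wrong indices, none of which occurs in $A$. The wrong indices in $A$ therefore weigh less than $(1-p)-(1-3p/2)=p/2$. So the whole second group succeeds, which gives at least $j+(2j-1)$ successes.

Suppose that no such pair exists. Then the wrong indices have total $\pi$-weight at most $1-3p/2$, for otherwise $A$ could be formed from correct indices and $B$ from wrong ones. So the first group's list has at most
$$a(1/p-3/2)=a/2-k<k$$
wrong entries. By Lemma 4.B(ii), all $3j-1$ members of the first group succeed. ∎

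## 5. AN AGGREGATION GAME

We now isolate the combinatorial obstacle to better aggregation. In the following game, seats stand for team members, and runs stand for the coin sequences of an opposing machine. Marks stand for numbers that a conjectured grammar has enumerated and cannot withdraw. The integer $n$ is fixed throughout the section.

**DEFINITION 5.A.** Let $w\in N$ and a real $v\ge0$ be given. The game $G(w,v)$ is played by a *challenger* and a *responder*, with $n+w$ *seats* and an atomless space of *runs* of measure $n+v$.

A *session* $s$ has $n$ seats, a set $T_s$ of runs of measure $n$, and a finite set $X_s$ of *marks*. Open sessions are nested. A seat or run that belongs to no open session is *free*, and holds no marks.

In the first move the challenger opens the *base* session, with any $n$ seats and one new mark. The responder answers with any set of runs of measure $n$. These seats and runs receive the mark. The base is never closed. Each later move proceeds as follows.

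(i) The challenger closes zero or more of the innermost open sessions. Seats and runs that become free lose their marks, and the others keep theirs.

(ii) She opens a session $s$ inside the innermost remaining session, called its *parent*. The set $X_s$ consists of the parent's marks, a new mark $z_s$, and any marks she chooses among those issued since the parent was opened. Those she leaves out are *excluded*.

(iii) A seat or run is *eligible* if it is free, or if it belongs to the parent and holds only marks in $X_s$. The challenger selects $n$ eligible seats. The responder must answer with a set $T_s$ of eligible runs of measure $n$. The selected seats and runs now hold exactly the marks in $X_s$.

The challenger can always move, by excluding nothing. The responder *wins* if he has a strategy that always supplies an answer. Let $\Phi(w)$ be the infimum of the $v$ for which he wins $G(w,v)$.

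Only the measures of Boolean combinations of the answers matter, so the choice of measure space is immaterial.

Suppose that a session opened inside the base takes $u$ base seats, and base runs of measure $f$. The play inside it is then a play of $G(w-n+u,\ v-n+f)$. So a winning strategy must satisfy
$$v-n+f\ge\Phi(w-n+u).\tag{1}$$

**PROPOSITION 5.A.** $n+\Phi(m-n)\ge n/(n/m)^*$.

The proof rests on three lemmas. By a *meeting* we mean a session that takes all the free seats and is closed at the start of the next move. The first lemma deals with majority teams.

**LEMMA 5.A.** *Let $w<n$.*

(i) *If $3/5<n/(n+w)\le c_j$, then $n+\Phi(w)\ge n/c_j$.*

(ii) *If $n/(n+w)\le3/5$, then $\Phi(w)\ge w$.*

*Proof.* Fix a winning strategy for $G(w,v)$, and put $k=n-w$ and $\kappa=n-v$. Consider the plays that follow this strategy and consist of meetings inside the base. Each meeting takes $k$ base seats, and base runs of measure at least $\kappa$.

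Say that $h$ *occurs* if, in some such play, a mark other than the base mark is held by exactly $h$ base seats. Necessarily $h\ge k$. Let $H(h)$ be the supremum, over these situations, of the measure of the base runs that hold the mark. Clearly $k$ occurs and $H(k)\ge\kappa$.

CLAIM 1. If $h$ occurs and $h\le n-ik$, where $i\in N$, then $H(h)\le n-i\kappa$.

*Proof of Claim 1.* Let $z$ be the mark in question. Hold $i$ meetings on disjoint groups of base seats that lack $z$, each excluding $z$ and the new marks of its predecessors. Their sets of base runs are disjoint from one another and from the holders of $z$.

CLAIM 2. If $h$ occurs, $h\le n-k$, and $0\le i\le k$, then $h+i$ and $2k-i$ occur, and
$$H(h+i)+H(2k-i)\ge H(h)+2\kappa.$$

*Proof of Claim 2.* Let $z$ be held by $h$ base seats and by the set $A$ of base runs. Hold a meeting that excludes just $z$. Let $z'$ be its new mark and $B$ its set of base runs, so that $A\cap B=\emptyset$.

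Next hold a meeting that excludes nothing, with $k-i$ base seats that hold $z$ and $i$ that hold $z'$. Let $T$ be its set of base runs. Now $z$ is held by $h+i$ base seats and by $A\cup T$, while $z'$ is held by $2k-i$ base seats and by $B\cup T$. Since $A$ and $B$ are disjoint, the measures of these two unions add up to at least the sum of the measures of $A$, $B$, and $T$. The claim follows.

(i) Put $d=3k-n$. The hypothesis gives $d>0$ and $jd\le k$. Apply Claim 2 with $i=d$, and Claim 1 to $2k-d=n-k$. This yields
$$H(h+d)\ge H(h)+3\kappa-n$$
whenever $h\le n-k$ occurs. Since $k+(j-1)d\le n-k$, we obtain
$$n-\kappa\ge H(k+(j-1)d)\ge\kappa+(j-1)(3\kappa-n).$$
Thus $\kappa\le jn/(3j-1)$, and $n+v=2n-\kappa\ge n/c_j$.

(ii) Now $n\ge3k$. Write $n=gk+r$ with $g\ge3$ and $0\le r<k$, and put $\rho=n-g\kappa$. Claim 1 gives $H(k+r)\le\kappa+\rho$ and $H(2k+r)\le2\kappa+\rho$, whenever these arguments occur.

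Let $h$ occur, with $k\le h<2k$. Claim 2, with $i=k-r$ or with $i=2k+r-h$ respectively, gives
$$\begin{aligned}H(h+k-r)&\ge H(h)+\kappa-\rho&&\text{if }h<k+r,\\ H(h-r)&\ge H(h)-\rho&&\text{if }h\ge k+r.\end{aligned}$$
In either case the new argument occurs, lies in $[k,2k)$, and is congruent to $h-r$ modulo $k$.

Start at $h=k$ and take $k$ such steps. We return to $k$, and exactly $r$ of the steps are of the first kind. Adding the inequalities gives
$$0\ge r\kappa-k\rho=n(\kappa-k).$$
So $\kappa\le k$, that is, $v\ge w$. ∎

The second lemma adapts a splitting argument familiar from finite identification (see Kummer, 1994; Ambainis, 2008).

**LEMMA 5.B.** *If $w\ge n$ and $u_1+u_2=n$, where $u_1,u_2\in N$, then*
$$2\Phi(w)\ge n+\Phi(w-u_1)+\Phi(w-u_2).$$

*Proof.* Against a winning strategy for $G(w,v)$, open a session with $u_1$ base seats. Close it, and open a session with the other $u_2$ base seats, excluding the new mark of the first. The two answers take disjoint sets of base runs, so their measures satisfy $f_1+f_2\le n$. Add the two instances of (1), and take the infimum over $v$. ∎

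Splitting does not suffice for ratios just below $1/2$. The third lemma treats these. In its proof the challenger draws base runs into a meeting that has few base seats, and then abandons that meeting.

**LEMMA 5.C.** *If $w=n+r$, where $r\ge1$ and $2r\le\lfloor n/2\rfloor$, then $\Phi(w)\ge w$.*

*Proof.* Suppose that the responder has a winning strategy for $G(w,n+\rho)$ with $\rho<r$. All plays below follow this strategy. Put
$$\lambda=\frac{n-2\rho}{n-2r}>1,\qquad b_0=\lceil n/2\rceil-r.$$

Consider a position in which only the base is open, and a set $Z$ of marks other than the base mark. Say that $Z$ *leaves* $(u,y)$ if exactly $u$ base seats, and base runs of measure $y$, hold no mark of $Z$.

Let $\eta$ be the infimum of $y-\lambda u$ over all such situations with $u\ge2b_0$. It is finite. It is also negative, since the empty set leaves $(n,n)$. Fix $\delta>0$, and choose a situation with $u\ge2b_0$ and $y-\lambda u<\eta+\delta$.

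CLAIM. In any position where $Z$ leaves this pair $(u,y)$, let the challenger open a session $s$ that excludes at least $Z$ and takes $b$ base seats, where
$$b_0\le b\le\min(u-b_0,\ n-2r).$$
Then the base runs of $s$ have measure $f>\lambda b-2\delta$.

*Proof of Claim.* Inside $s$ there are $r+b$ free seats, and free runs of measure $\rho+f$. So a meeting inside $s$ takes $k=n-r-b$ seats of $s$, and runs of $s$ of measure at least $n-\rho-f$. Put
$$d=n-2k=2b+2r-n,\qquad d'=2f+2\rho-n.$$
The bounds on $b$ give $0\le d\le b$.

Suppose that two successive meetings take disjoint sets of seats of $s$, and that the second excludes just the new mark of the first. Then they take disjoint sets of runs of $s$, and the runs of $s$ missed by both have measure at most $d'$. In particular $d'\ge0$. If $d=0$, this says that $f\ge\lambda b$, and we are done.

Otherwise write $b=gd+x+x'$, with integers $g\ge1$ and $0\le x,x'\le\lfloor d/2\rfloor=b-b_0$. Hold meetings numbered $0,\dots,2g-1$, each related to its predecessor in the way just described. Meeting $i$ is to take $x_i$ base seats, where
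$$x_{2i}=x+id,\qquad x_{2i+1}=b-x-(i+1)d\qquad(0\le i<g).$$

This can be done. First, $0\le x_i\le b-d=k-r$. Second, successive meetings together need either $b-d$ or $b$ of the $b$ base seats of $s$. They therefore need at most $2k-b+d=n-b$ of its $n-b$ other seats. Note that $x_0=x$ and $x_{2g-1}=x'$.

Let $\alpha_i$ be the measure of the base runs in meeting $i$. Then $f-d'\le\alpha_i+\alpha_{i+1}\le f$. An alternating sum gives
$$\alpha_0+\alpha_{2g-1}\ge g(f-d')-(g-1)f=f-gd'.\tag{2}$$

Immediately after meeting $i$, the challenger could close both it and $s$. Then $Z$ together with the new mark of that meeting would leave $(u-x_i,\ y-\alpha_i)$. For $i=0$ and $i=2g-1$ we have $u-x_i\ge u-b+b_0\ge2b_0$. For these two values, the choice of $(u,y)$ therefore implies $\alpha_i<\lambda x_i+\delta$. With (2), this gives
$$f-gd'<\lambda(b-gd)+2\delta.$$
Substitute the values of $d$ and $d'$, and use $\lambda(n-2r)=n-2\rho$. The result is $(2g-1)(f-\lambda b)>-2\delta$, which proves the claim.

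Now divide the $u$ seats into groups of sizes $\lfloor u/2\rfloor$ and $\lceil u/2\rceil$. Both sizes satisfy the bounds of the claim, since $u\ge2b_0$ and $\lceil n/2\rceil\le n-2r$. Open a session on the first group, excluding $Z$, and close it. The set $Z$ still leaves $(u,y)$. Open a session on the second group, excluding $Z$ and the new mark of the first.

The two answers take disjoint sets of base runs that hold no mark of $Z$. By the claim, $y>\lambda u-4\delta$, and so $\eta>-5\delta$. Since $\delta$ was arbitrary, this contradicts $\eta<0$. ∎

*Proof of Proposition 5.A.* The assertion is trivial if $n/m>2/3$, and it is Lemma 5.A(i) if $3/5<n/m\le2/3$. It remains to prove that $\Phi(w)\ge w$ for all $w\ge2n/3$. Suppose that $w$ is the least counterexample.

By Lemma 5.A(ii), $w\ge n$. Lemma 5.B with $u_1=0$ gives $\Phi(w)\ge n+\Phi(w-n)$. This rules out $w=n$ and, by minimality, also $n=1$. So $n\ge2$ and $w=n+r$ with $r\ge1$. By Lemma 5.C, $2r>\lfloor n/2\rfloor$. Hence
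$$w-\lceil n/2\rceil=\lfloor n/2\rfloor+r\ge\frac{3\lfloor n/2\rfloor+1}{2}\ge\frac{2n}3.$$
Minimality thus applies to both $w-\lfloor n/2\rfloor$ and $w-\lceil n/2\rceil$. Lemma 5.B now gives $2\Phi(w)\ge2w$, a contradiction. ∎

## 6. LIMITS ON AGGREGATION

The game yields, for each $n$ and $m$, a single team that defeats every attempt to exceed $(n/m)^*$.

**PROPOSITION 6.A.** *There is $\mathcal L\in\mathrm{TEAM}[n,m]$ such that $\mathcal L\notin\mathrm{PROB}(q)$ for every $q>(n/m)^*$.*

We first make the challenger's advantage effective.

**LEMMA 6.A.** *Given $n$, $w$, and a rational $v$ with $0\le v<\Phi(w)$, one can compute a number $K$ and a strategy for the challenger in $G(w,v)$ against which the responder cannot give $K$ answers. The strategy is computable when the Boolean combinations of the answers have given rational measures.*

*Proof.* A position after $i$ moves is described by the challenger's choices and by the measures of the $2^i$ cells generated by the answers. Up to the names of marks, the challenger has finitely many choices at each move. An answer is described by the amounts it takes from the cells, subject to linear equations and weak inequalities.

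Let $A_K$ be the set of positions from which the responder can ensure $K$ further answers. Induction on $K$ shows that, for each fixed sequence of past choices by the challenger, $A_K$ is a compact set of vectors. It is also effectively first-order definable over the ordered field of reals.

Suppose that a position lies in every $A_K$. After any challenge, the answers leading into $A_K$ form a decreasing sequence of nonempty compact sets. So some answer leads into every $A_K$. Were the initial position of this kind, the responder would win. Hence it lies outside some $A_K$.

The first-order theory of the ordered field of reals is decidable (Tarski, 1951). So we can find such a $K$. From a rational position outside $A_{i+1}$, we can likewise find a challenge that has no answer leading into $A_i$. ∎

*Proof of Proposition 6.A.* We may assume that $(n/m)^*<1$. The construction is a nested form of the locking sequence method of Blum and Blum (1975). Call a set of runs *clopen* if it is determined by finitely many tosses.

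Let $e$ code a probabilistic machine $\psi$, normalized as in Section 2, a dyadic rational $q$ with $(n/m)^*<q<1$, and a rational $\varepsilon>0$. Give the runs of $\psi$ the measure $(n/q)\Pr$, so that an answer is a set of probability $q$. By Proposition 5.A, $n/q-n<\Phi(m-n)$. Take $K$ and the challenger's strategy for $G(m-n,\ n/q-n)$ from Lemma 6.A.

By a construction uniform in $e$, we obtain a language $L_e$ and a text for it that $\psi$ identifies with probability at most $q+2K\varepsilon$.

*The data.* We maintain a play that follows the challenger's strategy. Its last session is unanswered, or *pending*. Answers will be clopen, and may later be cancelled. We also maintain a sequence $\sigma\in\mathrm{SEQ}$. For an answered session $s$, let $\sigma_s$ be the value of $\sigma$ when the answer was given. A run $\omega\in T_s$ is *loyal to $s$* if $\psi(\tau,\omega)$ is constant for $\sigma_s\subseteq\tau\subseteq\sigma$.

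Marks are odd numbers, and are never reused. Each mark $z$ has a finite set $J(z)$, initially $\{z\}$. For a session $s$ put
$$Y_s=\{2e\}\cup\bigcup_{z\in X_s}J(z).$$

Whenever a session $s$ is opened, each free seat that it takes is assigned a new r.e. set, initially empty. We enumerate $Y_s$ into the sets of all the seats of $s$. We also cut $\sigma$ back to $\sigma_{s'}$, where $s'$ is the parent of $s$.

An open, answered session $r$ is *refuted* if either of the following holds.

(a) The runs in $T_r$ that are not loyal to $r$ have probability greater than $\varepsilon$.

(b) The session $r$ has a parent $r'$, and the runs $\omega\in T_{r'}$ for which the inclusion $X_r\subseteq W_{\psi(\sigma_{r'},\omega)}$ has first been seen since the present answer to $r$ have probability greater than $\varepsilon$. (At stage $x$, inclusions are checked in the sets $W_{g,x}$.)

*Stage 0.* Let $\sigma$ be empty, and open the base session.

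*Stage $x>0$.* Let $s$ be the pending session. Append all the members of $Y_s$ to $\sigma$. There are two cases.

*Case 1. Some session is refuted.* Let $r$ be the outermost one. Cancel its answer and everything later in the play, so that $r$ is pending again. Add to $J(z_r)$ the sets $J(z)$ of all the marks just cancelled. Enumerate the enlarged $Y_r$ into the sets of the seats of $r$. Leave $\sigma$ unchanged.

*Case 2. No session is refuted.* If $s$ has a parent $s'$, let $P$ consist of the runs $\omega\in T_{s'}$ that are eligible for $s$, are loyal to $s'$, and satisfy $X_s\subseteq W_{\psi(\sigma,\omega),x}$. If $s$ is the base, let $P=\emptyset$.

For $\ell\le\mathrm{lh}(\sigma)$, let $F_\ell$ consist of the free runs $\omega$ whose conjecture is constant on the initial segments of $\sigma$ of length at least $\ell$, and which satisfy $X_s\subseteq W_{\psi(\sigma,\omega),x}$.

If $\Pr(P\cup F_\ell)<q$ for all $\ell$, do nothing. Otherwise take the least $\ell$ with $\Pr(P\cup F_\ell)\ge q$, and answer with a clopen $T_s$ such that
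$$P\subseteq T_s\subseteq P\cup F_\ell,\qquad\Pr(T_s)=q.$$
This is possible because $\Pr(P)\le q$ and $q$ is dyadic. Then let the challenger make her next move.

This ends the construction. It is effective, and all its answers are legal. Induction on the stages gives the following facts.

(I) The set of a seat that is not free consists of $2e$ and the sets $J(z)$ for the marks $z$ that it holds. The numbers in $\sigma$ belong to $Y_s$, where $s$ is pending.

(II) An uncancelled mark lies in $Y_s$ if and only if it lies in $X_s$.

(III) For a run $\omega$ that is not free, $\psi(\sigma_r,\omega)$ has the same value $g(\omega)$ for all open, answered sessions $r$ containing $\omega$. Every mark held by $\omega$ lies in $W_{g(\omega)}$.

For (I), note that the play inside $r$ uses only seats of $r$ and free seats, and only marks in $X_r$ and later marks. So the enlargement in Case 1 covers everything that this play has put into $\sigma$ or into the sets of the seats of $r$. Fact (II) holds because $J(z)$ gains only cancelled marks. Fact (III) follows from the definitions of $P$ and $F_\ell$.

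Call an opening or an answer *permanent* if it is never cancelled. The opening of the base is permanent, and so is the opening that follows a permanent answer. Since no play has $K$ answers, some session $s$ has a permanent opening but no permanent answer.

Every answer to $s$ is cancelled by a refutation of $s$ itself, which requires $s$ to be open. Hence the sessions $s_1,\dots,s_h=s$ that lead from the base to $s$ stay open forever, and $s$ is pending at infinitely many stages. Also $h\le K$.

At the stages when $s$ is pending, the values of $\sigma$ extend one another. By (I), their union $t$ is a text for the union $L_e$ of the successive values of $Y_s$. The $n$ seats of $s$ are never assigned new sets, and by (I) their sets all equal $L_e$.

CLAIM. $\psi$ identifies $t$ with probability at most $q+2K\varepsilon$.

*Proof of Claim.* Suppose not. For each $i<h$, remove from the successful runs those in $T_{s_i}$ that become disloyal to $s_i$ along $t$. Remove also those ever counted under (b) for the permanent answer to $s_i$. That answer is never refuted, so each removal has probability at most $\varepsilon$. The remaining set $R$ has probability greater than $q$.

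Let $\omega\in R\cap T_{s_i}$, where $i<h$. By loyalty, $W_{g(\omega)}=L_e$. By (II) and (III), the marks that $\omega$ held when $s_{i+1}$ was opened lie in $X_s$. They are older than $s_{i+1}$, so they lie in $X_{s_{i+1}}$. Thus $\omega$ was eligible for $s_{i+1}$.

Moreover, $X_{s_{i+1}}\subseteq L_e=W_{g(\omega)}$. If $i+1<h$, this inclusion had been seen by the time of the permanent answer to $s_{i+1}$, since $\omega$ was not removed. So $\omega$ was then in $P$, and hence in $T_{s_{i+1}}$.

By induction, every run in $R$ that is not free when $s$ is pending belongs to the parent of $s$, and lies in $P$ at all sufficiently late stages at which $s$ is pending. Every free run in $R$ converges to an index for $L_e$. So, for each sufficiently large $\ell$, it lies in $F_\ell$ at all sufficiently late such stages.

By continuity of measure, there is an $\ell_0$ such that $\Pr(P\cup F_{\ell_0})\ge q$ at all late stages at which $s$ is pending. From then on, $s$ is answered whenever it is pending, always with $\ell\le\ell_0$. It is therefore refuted infinitely often.

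On the other hand, each run is counted in boundedly many of these late refutations. It is counted under (b) at most once. Recall that $\sigma$ is retained at a refutation. So a run of the parent that is counted under (a) is thereafter disloyal to the parent, and never returns to $P$. Likewise, a free run drawn from $F_\ell$ and counted under (a) never returns to $F_\ell$.

Thus each run is counted at most $\ell_0+2$ times, whereas each refutation counts a set of probability greater than $\varepsilon$. So there are only finitely many refutations. This contradiction proves the claim.

Let $\mathcal L$ consist of the languages $L_e$, for all codes $e$ of the kind described. We define a team with one member for each seat. On input $\tau$, member $i$ finds the first even number $2e$ in $\tau$ and carries out $\mathrm{lh}(\tau)$ stages of the construction for $e$. It then outputs an index for the set currently assigned to seat $i$, computed from $e$, $i$, and the stage of the assignment. It outputs $0$ if no suitable $e$ has appeared or if the seat is free.

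On every text for $L_e$, the $n$ members corresponding to the seats of $s$ converge to indices for $L_e$. Hence $\mathcal L\in\mathrm{TEAM}[n,m]$.

Finally, let a machine $\psi$ and $q_0>(n/m)^*$ be given. Choose a dyadic $q$ with $(n/m)^*<q<q_0$, and then $\varepsilon$ with $q+2K\varepsilon<q_0$. By the claim, $\psi$ does not witness $\mathcal L\in\mathrm{PROB}(q_0)$. ∎

The main results now follow.

*Proof of Proposition 3.A.* Suppose that $\Theta$ $[n,m]$-aggregates with probability $q$. Applying it to the team of Proposition 6.A puts $\mathcal L$ in $\mathrm{PROB}(q)$, so $q\le(n/m)^*$.

Conversely, given a team, let $\psi$ copy a member chosen at random. This suffices if $n/m\le3/5$. Otherwise apply Proposition 4.A to $\psi$, with a fixed rational $p$ slightly below $n/m$. Use the resulting machine in case (i), and a random member of the resulting team in case (ii). ∎

*Proof of Proposition 3.B.* Proposition 4.A(ii), applied with a rational slightly below $p$, gives the first inclusion in
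$$\mathrm{PROB}(p)\subseteq\mathrm{TEAM}[3j-1,5j-2]\subseteq\mathrm{PROB}(c_j)\subseteq\mathrm{PROB}(p)$$
for $c_{j+1}<p\le c_j$. This proves (ii). Together with Proposition 4.A(i), it shows that $\mathrm{PROB}(p)=\mathrm{PROB}(p^*)$ for every $p$, which is the "if" half of (i).

Now let $q>p^*$. Choose a rational $n/m\ge p$ with $(n/m)^*<q$. If $p\ge3/5$, take $p^*$ itself. Otherwise take any rational strictly between $p$ and $\min(q,3/5)$. The collection of Proposition 6.A lies in $\mathrm{PROB}(p)$ but not in $\mathrm{PROB}(q)$. ∎

## 7. CONCLUDING REMARKS

The optimal aggregators use the text and the team's programs only to obtain the team's conjectures. Proposition 6.A, in contrast, applies to arbitrary probabilistic machines. For teams of total machines, access to programs and data therefore does not raise the probability that can be guaranteed.

The probability hierarchy for function identification in the limit is well-ordered in decreasing order (Pitt, 1989), and so is the much more intricate hierarchy for Popperian finite identification (Ambainis, 2008). By Corollary 3.A the hierarchy for languages is not, and it has continuum many levels. This already happens for probabilities above $1/2$.

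Our results concern exact identification of r.e. languages from text. For finite teams they imply that $\mathrm{TEAM}[n,m]\subseteq\mathrm{TEAM}[n',m']$ requires $n'/m'\le(n/m)^*$. They do not classify those inclusions, which can depend on the sizes of the teams as well as on their ratios (Jain and Sharma, 1996).
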